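# THE $k$-DIMENSIONAL DISTRIBUTIONS DETERMINE THE TAIL OF THE MAXIMUM UP TO A RELATIVE ERROR $e^{-\Theta(k)}$ FOR NON-SMOOTH GAUSSIAN FIELDS OF MATÉRN TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a stationary Gaussian field on $[0,1]^d$ with spectral density of order $(1+|\lambda|)^{-d-2H}$, $0<H<1$. We prove that every continuous field with the same $k$-dimensional distributions, $k\ge2$, has the same tail of the maximum up to a factor $1+O(e^{-ck})$, uniformly over all levels. We also construct examples in which the relative error is at least $e^{-Ck}$ at every level $u\ge1$.

## 1. Notations. Statement of the problem.

Ostrovsky [1] asked whether a bounded random field with uniformly light one-dimensional tails must have a light-tailed maximum. Ostrovsky and Sirota [2] showed that it need not, by placing high spikes on disjoint events. For Gaussian fields the answer is positive, and in the stationary case the exact asymptotics of the tail is known under standard conditions [3], [4].

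The first situation constrains one value of the field at a time, and the second constrains all values at once. This suggests the following question.

*Suppose that the distributions of a continuous field are exactly those of a Gaussian field up to dimension $k$, and that nothing else is known. How much can the tail of its maximum still be changed?*

Let $T=[0,1]^d$, $d\ge1$. Let $G$ be a continuous centered stationary Gaussian field of variance one, with covariance $\rho(t)=\int e^{i\lambda\cdot t}f(\lambda)\,d\lambda$. We assume throughout that

$$K^{-1}(1+|\lambda|)^{-d-2H}\le f(\lambda)\le K(1+|\lambda|)^{-d-2H},\qquad 0<H<1. \tag{1}$$

Examples are the non-differentiable Matérn fields and the fields with $\rho(t)=\exp(-\|t\|_2^{2H})$.

Denote by $\mathcal W_k$ the class of all continuous fields $\theta$ on $T$ such that $(\theta(t_1),\dots,\theta(t_k))$ has the law of $(G(t_1),\dots,G(t_k))$ for all $t_1,\dots,t_k\in T$. Put

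$$Q_\theta(u)=\mathbf P\big(\max_T\theta>u\big).$$

**We show that the largest possible deviation of $Q_\theta/Q_G$ from one, over $\theta\in\mathcal W_k$ and all levels, is exponentially small in $k$ and no smaller.**

The closest earlier results known to us are these.

- Föllmer, Wu and Yor [5] constructed non-Brownian processes with Brownian $k$-dimensional distributions.
- Chaining uses only two-dimensional distributions, but it loses constant factors.
- For smooth processes, the Rice series [6] expresses the tail through factorial moments of the number of upcrossings. For $d=1$ under (1), already the first moment is infinite.
- For independent events, truncated inclusion–exclusion shows that $k$-wise independence determines the probability of a union up to $Ce^{-ck}$ [7].
- The maximum of a Brownian path can be approximated by adaptive evaluations [8]. On average $O(\log^2(1/\varepsilon))$ evaluations give accuracy $\varepsilon$ with probability $1-\varepsilon$ [9]. By a result of Calvin recalled in [8], $k$ evaluations cannot give a mean error $e^{-ck}$.

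Our proof combines an adaptive search, in the spirit of [8], [9], with the truncation idea of [7] and the double sum method of [3]. No independence or Markov property is available. The main step, which replaces them, is an exponential bound for the number of boxes in which the search overlooks an exceedance.

**Notations and known facts.**

**A.** Positive constants $c,C,c_1,\dots$ depend only on $d,H,K$. For points of $T$, $|t|$ is the maximum norm. We write $\bar\Phi$ for the standard normal tail and $\bar v=1+\max(v,0)$. The normal hazard rate at $v$ is at most $\bar v$, so

$$\bar\Phi(v-y)\le e^{\bar vy}\,\bar\Phi(v),\qquad y\ge0. \tag{2}$$

**B.** Condition (1) gives, with $c_1\le1$,

$$c_1|t|^{2H}\le1-\rho(t)\le C_1|t|^{2H},\qquad |t|\le1. \tag{3}$$

Considering $G(t)+G(t')$, and using that $e^{z^2/2}\bar\Phi(z)$ decreases, we get

$$\mathbf P(G(t)>v,\ G(t')>v)\le C\bar\Phi(v)\exp(-c\bar v^2|t-t'|^{2H}). \tag{4}$$

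Bonferroni's inequality on a lattice whose spacing is a large constant times $\bar u^{-1/H}$ then yields

$$Q_G(u)\ge c\,\bar u^{d/H}\bar\Phi(u). \tag{5}$$

For a path $x$ put $x_t=x-x(t)\rho(\cdot-t)$. The field $G_t$ is independent of $G(t)$.

**C.** Let $\mu$ be the law of $G$ on $C(T)$, and let $\sigma=H+d/2$. By (1), the Cameron–Martin space consists of the restrictions to $T$ of functions in the Sobolev space $H^\sigma(\mathbb R^d)$. Its norm $\|h\|$ is equivalent to the quotient norm. The law of $G+h$ has $\mu$-density $\exp(\langle h,x\rangle-\|h\|^2/2)$, where $\langle h,G\rangle$ is centered normal with variance $\|h\|^2$ and has covariance $h(t)$ with $G(t)$.

If $F$ is a continuous seminorm with $F(h)\le a\|h\|$, Gaussian concentration gives $\mathbf Ee^{F(G)}\le\exp(\mathbf EF(G)+a^2/2)$.

If $\mu(A)=\bar\Phi(z)$, then $\mathbf P(G+h\in A)\le\bar\Phi(z-\|h\|)$, see [10]. For $A=\{\max x>u\}$ we have $z\le u$. Taking $h$ constant and using (2), we obtain

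$$Q_G(u-y)\le e^{C\bar uy}Q_G(u),\qquad y\ge0. \tag{6}$$

**D.** Let $Y$ be a continuous centered Gaussian field on a box with sides at most $a$, such that $\mathbf E(Y(t)-Y(t'))^2\le C|t-t'|^{2H}$. By Dudley's bound, $a^{-H}\operatorname{osc}Y$ has bounded subgaussian norm. Moreover,

$$\mathbf P(\operatorname{osc}Y\le y)\ge\exp(-Ca^dy^{-d/H}),\qquad y>0. \tag{7}$$

For $y\le Ca^H$ this is Talagrand's small ball estimate, see [11, Section 3]. For larger $y$ it follows from Markov's inequality.

We also use Royen's theorem [12]: for a centered Gaussian measure, the measure of an intersection of symmetric convex sets is at least the product of their measures.

## 2. Main result.

**Theorem.** *Let $G$ satisfy (1).*

**A.** *For every $k\ge2$, every $\theta\in\mathcal W_k$ and every real $u$,*

$$\left|\frac{Q_\theta(u)}{Q_G(u)}-1\right|\le Ce^{-ck}. \tag{8}$$

**B.** *For every $k\ge1$ there are $\theta^+,\theta^-\in\mathcal W_k$, whose laws have $\mu$-densities between $1/2$ and $3/2$, such that for all $u\ge1$*

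$$Q_{\theta^+}(u)\ge(1+e^{-Ck})\,Q_G(u),\qquad Q_{\theta^-}(u)\le(1-e^{-Ck})\,Q_G(u). \tag{9}$$

**Proof.** Steps 1–7 prove A, and steps 8–9 prove B.

**1. Passage to a grid.** Let $\theta\in\mathcal W_2$, $J=a+[0,\Delta]^d\subset T$, $\bar v\Delta^H\le1$ and $\eta\ge\Delta^H$. We claim that

$$\mathbf P\big(\theta(a)\le v,\ \max_J\theta>v+\eta\big)\le C\bar\Phi(v)\exp(-c\eta\Delta^{-H}). \tag{10}$$

Put $v_j=v+\eta(1-2^{-jH/2})$. On the event in (10) there is a least $j\ge1$ such that $\theta(t)>v_j$ for some $t\in a+\Delta2^{-j}\{0,\dots,2^j-1\}^d$. A nearest point $t'$ of the preceding grid has $\theta(t')\le v_{j-1}$. Thus $\theta(t)>v$ and $\theta(t)-\theta(t')>c\eta2^{-jH/2}$.

The variable $\xi=G(t)-G(t')$ has standard deviation $\varsigma\le C\Delta^H2^{-jH}$, and its covariance with $G(t)$ is $\varsigma^2/2$. Hence

$$\mathbf E\big[e^{\xi/\varsigma};\,G(t)>v\big]=e^{1/2}\bar\Phi(v-\varsigma/2)\le C\bar\Phi(v).$$

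The probability in (10) is therefore at most $C\bar\Phi(v)\sum_j2^{jd}\exp(-c\eta\Delta^{-H}2^{jH/2})$. This proves the claim.

Taking $\Delta=1/\lceil\bar u^{1/H}\rceil$, $\eta=1/\bar u$ and $v=u-\eta$, we find

$$Q_\theta(u)\le C\bar u^{d/H}\bar\Phi(u),\qquad\theta\in\mathcal W_2. \tag{11}$$

Together with (5), this proves (8) for bounded $k$. So in the proof of A we may assume that $k$ is large.

**2. Two estimates in Sobolev spaces.** In steps 2–6, $W\subset T$ is a closed box each of whose sides is $w$ or $2w$. Cutting every side into $2^l$ equal parts gives the *dyadic boxes* $J$ of *size* $|J|=\delta_l=w2^{-l}$. For a fixed $\varphi\in C_c^\infty(\mathbb R^d)$, let $\varphi_J$ be its transplant under the natural affine map of $[0,1]^d$ onto $J$. Then

$$\Big\|\sum_Ja_J|J|^H\varphi_J\Big\|^2\le C_\varphi\sum_Ja_J^2. \tag{12}$$

Indeed, let $g_l$ be the part of the sum with $|J|=\delta_l$, and let $\alpha_l$ be the Euclidean norm of its coefficients. Bounded overlap gives $\|g_l\|_{H^\tau}\le C\delta_l^{\sigma-\tau}\alpha_l$ for each integer $\tau\ge0$, and interpolation gives it for each $\tau\ge0$. For $l\le m$,

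$$|(g_l,g_m)_{H^\sigma}|\le\|g_l\|_{H^{\sigma+1/2}}\|g_m\|_{H^{\sigma-1/2}}\le C2^{-(m-l)/2}\alpha_l\alpha_m .$$

Summation gives (12). The single-scale estimate also proves (12) for any non-overlapping cubes with a common side at most one.

Next put $p=d+2$. Let $e_J(g)$ be $|J|^{-H}$ times the distance in $C(J)$ from $g$ to the polynomials of degree at most $p$. For $g\in H^\sigma(\mathbb R^d)$ we have the standard local approximation bound

$$\sum_{J\ \rm dyadic}e_J(g)^2\le C\int|\hat g(\lambda)|^2|\lambda|^{2\sigma}\min(1,w^2|\lambda|^2)\,d\lambda. \tag{13}$$

To check it, use the Bramble–Hilbert lemma, in its fractional form [13], and the Sobolev embedding. For $d/2<\tau\le p$ they bound the above distance by $C|J|^{\tau-d/2}$ times the top-order $H^\tau(J)$ seminorm. Therefore

$$\sum_{|J|=\delta}e_J(g)^2\le C\delta^{2\tau-2\sigma}\int|\hat g|^2|\lambda|^{2\tau}d\lambda .$$

Apply this with $\tau=\sigma+1$ to the frequencies $|\lambda|\le1/\delta$, and with $\tau=\sigma-H/2$ to the others. It remains to sum $\min\{(\delta|\lambda|)^2,(\delta|\lambda|)^{-H}\}$ over $\delta=\delta_l$.

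**3. The search tree.** Fix a finite nonempty set $\Gamma\subset W$, a level $v$, and $L\ge1$ with

$$\bar vw^H\le\sqrt L. \tag{14}$$

Let $R$ and $\Lambda$ be large powers of two, to be chosen in this order. The *nodes* of generation $j\ge0$ are the dyadic boxes of size $w_j=wR^{-j}$ which meet $\Gamma$. They form a tree with root $W$, and each node has at most $R^d$ children. Put $m_I(x)=\max_{\Gamma\cap I}x$.

Cut a node $I$ into $\Lambda^d$ dyadic *cells*. On each cell, interpolate the path $x$ at equidistant points by a polynomial of degree $p$ in each variable. The resulting function $\pi_Ix$ depends on $(p\Lambda+1)^d$ values of $x$. Let $t_I(x)$ be the first point of $\Gamma\cap I$, in a fixed order, at which $\pi_Ix$ is largest. Call $I$ *successful* if $x(t_I(x))>v$.

For $\omega_I(x)=|I|^{-H}\max_I|x-\pi_Ix|$ we have

$$m_I(x)\le x(t_I(x))+2|I|^H\omega_I(x),\qquad\omega_I(x)\le C\Lambda^{-H}\max_{J\text{ a cell of }I}e_J(x). \tag{15}$$

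The *cluster* $\mathcal C(x)$ consists of the nodes $I$ such that $m_I(x)>v$, although neither $I$ nor any ancestor of $I$ is successful. The cluster contains the ancestors of each of its nodes.

Call $I$ *bad* if $\omega_I(x)>R^{-H}/2$. By (15), a node of the cluster which is not bad satisfies

$$v<m_I(x)\le v+(|I|/R)^H. \tag{16}$$

**4. Bad nodes are rare.** Given $R$ and $\kappa\in(0,1)$, one can choose $\Lambda$ so that, for every finite set $B$ of nodes and every $t\in T$,

$$\mathbf P(\text{all nodes of }B\text{ are bad for }G,\ G(t)>v)\le2e^L\kappa^{|B|}\bar\Phi(v). \tag{17}$$

Consider the seminorm $F=\Lambda^H\sum_{I\in B}\omega_I$. Different nodes have different cells. So (15), the Cauchy–Schwarz inequality, (13) and (1) give

$$F(h)\le C|B|^{1/2}\|h\|,\qquad y:=F(\rho(\cdot-t))\le C|B|^{1/2}w^H .$$

By **D**, the variables $e_J(G)$ are uniformly subgaussian, whence $\mathbf EF(G)\le C|B|\sqrt{\log\Lambda}$. By Jensen's inequality and concentration,

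$$\mathbf Ee^{F(G_t)}\le\mathbf Ee^{F(G)}\le\exp\big(C|B|\sqrt{\log\Lambda}\big).$$

By (2) and (14),

$$\mathbf E\big[e^{y|G(t)|};\,G(t)>v\big]\le2e^{y^2/2+\bar vy}\bar\Phi(v)\le2e^{L+C|B|}\bar\Phi(v).$$

Now $F(G)\le F(G_t)+y|G(t)|$, and the two terms are independent. On the event in (17) we have $F(G)\ge|B|(\Lambda/R)^H/2$. Markov's inequality gives (17) for large $\Lambda$.

**5. The cluster is small.** We prove that $R$ and $\Lambda$, depending only on $d,H,K$, can be chosen so that

$$\mathbf P(|\mathcal C(G)|\ge s)\le Ce^L4^{-s}|\Gamma|\bar\Phi(v),\qquad s=1,2,\dots \tag{18}$$

On this event, the cluster contains a subtree $\mathcal T$ with $s$ nodes, including the root. Let $B$ be the set of its bad nodes. There are at most $(eR^d)^s$ rooted subtrees of this size, so there are at most $(2eR^d)^s$ pairs $\tau=(\mathcal T,B)$.

The pairs with $|B|\ge sR^{-d}$ are covered by (17), summed over $t\in\Gamma$. Once $R$ is fixed, it suffices to take $\kappa$ with $2eR^d\kappa^{R^{-d}}\le1/4$.

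From now on let $|B|<sR^{-d}$. Let $A_\tau$ be the set of paths $x$ which satisfy $m_I(x)>v$ for all $I\in\mathcal T$, and (16) for all $I\in\mathcal T\setminus B$. We bound $\sum_\tau\mu(A_\tau)$ by an argument of Peierls type. Each $A_\tau$ will be shifted in many ways, and the shifted sets will overlap little.

*The shifts.* Divide the nodes into $2^d$ classes according to the parities of their integer coordinates within their generation. Distinct nodes of the same generation and class do not touch. Fix a class whose set $V$ of nodes in $\mathcal T\setminus B$ satisfies $|V|\ge2^{-d-1}s$.

Take a smooth $\varphi$ with $0\le\varphi\le1$, equal to one on $[0,1]^d$ and supported in $(-1/2,3/2)^d$. Put $b=6\cdot2^d$, assume $R^H\ge b+1$, and let $q=\lfloor R^H/(b+1)\rfloor$. Define

$$h=h_{\tau,a}=\sum_{I\in\mathcal T}a_I|I|^H\varphi_I,$$

where $a_I=2$ for $I\notin V$, and $a_I$ is any of the numbers $2+i/q$, $0\le i<q$, for $I\in V$. Let $\mathcal T_j$ and $h_j$ be the parts of generation $j$. Then

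$$0\le\sum_{i\ge j}h_i\le b\,w_j^H,\qquad\|h\|^2\le C_2s. \tag{19}$$

By (12), $C_2$ does not depend on $R$ or $\Lambda$.

*The overlap.* We claim that a path $y$ belongs to $A_\tau+h_{\tau,a}$ for at most $C_3^s$ pairs $(\tau,a)$, where $C_3=2^{d+3^d+2}$.

Let $y=x+h$ with $x\in A_\tau$. We recover $(\tau,a)$ from $y$ and a short binary string, whose first $d$ bits name the class. Suppose that the nodes, the membership in $B$ and the amplitudes are known in all generations before $j$. Then we know

$$y_j=y-\sum_{i<j}h_i=x+\sum_{i\ge j}h_i .$$

Of course $\mathcal T_0=\{W\}$. For $j\ge1$, call a child $I$ of a node of $\mathcal T_{j-1}\setminus B$ a *candidate* if $m_I(y_j)>v+2w_j^H$. If such a child lies in $\mathcal T_j$, it is a candidate, since $a_I\ge2$. If it meets no node of $\mathcal T_j$, then $h_j=0$ on $I$. In that case (16) for the parent and (19) give

$$m_I(y_j)\le v+w_j^H+b\,w_{j+1}^H\le v+2w_j^H .$$

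So the list of candidates is known and has at most $3^d|\mathcal T_j|$ members. One bit for each candidate, and one for each child of a node of $B\cap\mathcal T_{j-1}$, determine $\mathcal T_j$. One further bit for each node of $\mathcal T_j$ determines $B\cap\mathcal T_j$, and hence $V\cap\mathcal T_j$.

The amplitudes require no bits. Let $I\in V\cap\mathcal T_j$. All other nodes of $\mathcal T_j$ touching $I$ have amplitude $2$. Thus $h_j=a_Iw_j^H+g$ on $I$, with a known function $g$. By (16) and (19),

$$0<m_I(y_j-g)-v-a_Iw_j^H\le(b+1)w_{j+1}^H\le w_j^H/q ,$$

and this determines $a_I$.

The procedure stops at the first empty generation. It uses at most $d+3^ds+R^d|B|+s\le(d+3^d+2)s$ bits. Padding the string to this length proves the claim.

*The summation.* All shifted sets lie in $E=\{m_W>v\}$, and $\mu(E)\le p_0:=|\Gamma|\bar\Phi(v)$. For each $\tau$, let $h_\tau$ minimize $\mu(A_\tau+h)$ among its $q^{|V|}$ shifts. The claim gives

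$$\sum_\tau\mu(A_\tau+h_\tau)\le\big(C_3q^{-2^{-d-1}}\big)^sp_0. \tag{20}$$

Put $\varepsilon=H/(d2^{d+3})$. By the Cameron–Martin formula and Hölder's inequality,

$$\mu(A_\tau)\le\int_{A_\tau+h}e^{\langle h,x\rangle}d\mu\le\mu(A_\tau+h)^{1-\varepsilon}\,e^{\|h\|^2/(2\varepsilon)}\,\mathbf P(G+h/\varepsilon\in E)^\varepsilon .$$

By (2), (14) and (19), the last factor is at most $p_0^\varepsilon e^{b\sqrt L}$. Take $h=h_\tau$, sum over $\tau$, and apply Hölder's inequality again together with (20):

$$\sum_\tau\mu(A_\tau)\le p_0e^{b\sqrt L}\Big[e^{C_2/(2\varepsilon)}(2eR^d)^\varepsilon\big(C_3q^{-2^{-d-1}}\big)^{1-\varepsilon}\Big]^s .$$

The bracket is $O(R^{-H2^{-d-3}})$ as $R\to\infty$. Fix $R$ so that it is at most $1/4$, and then fix $\kappa$ and $\Lambda$. This proves (18).

**6. Comparison on one box.** There is $c_0>0$ with the following property. Let $k$ be large and $\theta\in\mathcal W_k$. Suppose that (14) holds and that the points of $\Gamma$ are at least $w/n$ apart, where $1\le n\le e^{c_0k}$. Then

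$$\big|\mathbf P(m_W(\theta)>v)-\mathbf P(m_W(G)>v)\big|\le Ce^{L-c_0k}|\Gamma|\bar\Phi(v). \tag{21}$$

Put $K'=(p\Lambda+1)^d+1$. An event expressed through the success or failure of at most $k/K'$ given nodes has the same probability for $\theta$ and $G$. To see this, split it according to the finitely many possible values of the points $t_I$. Each part then depends on the path at no more than $k$ fixed points.

Let $s_0=k/(2K'(R^d+1))$ and $j_0=\lfloor\log_R(2n)\rfloor+1$. For small $c_0$ and large $k$ we have $j_0\le s_0$. A node of generation at least $j_0$ contains only one point of $\Gamma$, so it never lies in the cluster.

For each node $I$ of generation less than $j_0$, let $E_I$ be the event that neither $I$ nor any of its ancestors is successful, but some child of $I$ is. Then $E_I$ implies $I\in\mathcal C$. Conversely, if the cluster is nonempty, $E_I$ occurs for any of its nodes of largest generation. Hence $\{m_W>v\}$ is the disjoint union of $\{W\text{ is successful}\}$ and $\bigcup E_I$. The first event has the same probability for both fields.

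For a set $S$ of these nodes, put $E_S=\bigcap_{I\in S}E_I$, and let $\widehat S$ consist of the nodes of $S$ and their ancestors. If $|\widehat S|\le2s_0$, then $E_S$ has the same probability for both fields.

Order the nodes. Expand the product $\prod_I(1-1_{E_I})$ by repeated use of

$$\prod_{I>I'}(1-1_{E_I})=1-\sum_{I''>I'}1_{E_{I''}}\prod_{I>I''}(1-1_{E_I}),$$

and stop expanding a term as soon as its set $S$ of selected nodes has $|\widehat S|>s_0$. This gives

$$\prod_I(1-1_{E_I})=\sum_{|\widehat S|\le s_0}(-1)^{|S|}1_{E_S}+\sum_{S\in\partial}(-1)^{|S|}1_{E_S}\prod_{I>\max S}(1-1_{E_I}),$$

where each $S\in\partial$ satisfies $s_0<|\widehat S|\le s_0+j_0\le2s_0$.

The first sum has the same expectation for both fields. Apart from its sign, a term of the second sum has expectation in $[0,\mu(E_S)]$ for both fields. Since $E_S$ implies $\widehat S\subset\mathcal C$, the left side of (21) is at most

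$$\sum_{S\in\partial}\mu(E_S)\le\mathbf E\big[2^{|\mathcal C(G)|};\ |\mathcal C(G)|>s_0\big].$$

By (18), this is at most $Ce^L2^{-s_0}|\Gamma|\bar\Phi(v)$. This proves (21), after decreasing $c_0$ if necessary.

**7. End of the proof of A.** Fix $u$. With a small constant $\gamma\in(0,c_0)$, put

$$L=c_0k/2,\quad n=\lceil e^{\gamma k}\rceil,\quad M=\big\lceil(\bar u^2/L)^{1/(2H)}\big\rceil,\quad w=1/M,\quad\eta=w^Hn^{-H/2}.$$

Let $\Gamma=T\cap(w/n)\mathbb Z^d$ and $v\in\{u-\eta,u\}$. For large $k$ we have $\bar u\eta\le\sqrt L\,n^{-H/2}\le1$. So $\bar u/2\le\bar v\le\bar u$ and (14) holds. By (2) and (5),

$$M^d\bar\Phi(v)\le CQ_G(u). \tag{22}$$

We claim that, with $c$ independent of $\gamma$,

$$\big|\mathbf P(\max_\Gamma\theta>v)-\mathbf P(\max_\Gamma G>v)\big|\le Cn^{2d}e^{-ck}Q_G(u). \tag{23}$$

For $M=1$ this follows from (21). Let $M\ge2$, so that $\bar v^2w^{2H}\ge L/16$.

Give the sign $+$ to the intervals $Y_i=[(i-1)w,(i+1)w]$, $1\le i\le M-1$, and the sign $-$ to the intervals $Y_i\cap Y_{i+1}$, $1\le i\le M-2$. A nonempty subset of $[0,1]$ of diameter less than $w$ lies in $Y_i$ for a nonempty run of consecutive indices. So the signs of the intervals containing it add up to one.

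Let $W$ range over the products of $d$ such intervals, with the product sign. For finite $S\subset T$ put

$$\chi(S)=\sum_W\operatorname{sign}(W)\,1\{W\cap S\ne\emptyset\}.$$

Inclusion–exclusion over the subsets of $S$ shows that $\chi(S)=1\{S\ne\emptyset\}$ when $\operatorname{diam}S<w$. Otherwise, every point of $S$ is at distance at least $w/2$ from another one, and $|\chi(S)|\le5^d|S|$. In all cases,

$$|\chi(S)-1\{S\ne\emptyset\}|\le C\,\#\{(t,t')\in S^2:\ |t-t'|\ge w/2\}.$$

Apply this to the set $S$ of points of $\Gamma$ at which the field exceeds $v$. For both fields, (4) bounds the expectation of the right side by $CM^dn^{2d}e^{-cL}\bar\Phi(v)$. By (21), applied to each $\Gamma\cap W$, the two expectations of $\chi(S)$ differ by at most $CM^dn^de^{-L}\bar\Phi(v)$. With (22), this proves (23). Now fix $\gamma$ so that the factor $n^{2d}e^{-ck}$ in (23) is exponentially small.

Next use (10) with $\Delta=w/n$ in each of the $(Mn)^d$ cubes of the grid. By (22),

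$$Q_\theta(v+\eta)-CQ_G(u)/n\le\mathbf P(\max_\Gamma\theta>v)\le Q_\theta(v),$$

and the same holds for $G$. Combining these inequalities with (23), for both values of $v$, we obtain

$$Q_G(u+\eta)-Ce^{-ck}Q_G(u)\le Q_\theta(u)\le Q_G(u-\eta)+Ce^{-ck}Q_G(u).$$

Since $\bar u\eta\le Ce^{-ck}$, inequality (6) gives (8).

**8. Hidden spikes.** For B we use spikes with disjoint supports in $T$. We weight them by a parity sign, as in the classical examples of $k$-wise independent variables.

Let $N=\lceil(k+1)^{1/d}\rceil$ and $r=N^d$, so that $k<r\le Ck$. For $U\in\{1,2,4,\dots\}$ put

$$\ell=U^{-1/H},\qquad D=\ell/N,\qquad\beta=UD^{2H}=(D/N)^H=U^{-1}N^{-2H}.$$

Let $t\in\ell\mathbb Z^d\cap[0,1/2]^d$. There are at least $2^{-d}U^{d/H}$ such points. Cut $J=t+[0,D]^d$ into $r$ equal cubes $J_i$. Take a smooth $\psi\ge0$ with maximum one, supported in $(0,1)^d$, and define

$$h_i=(2C_1+2)\beta\psi_{J_i},\qquad h_S=\sum_{i\in S}h_i,\quad S\subset\{1,\dots,r\}.$$

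Then $h_i(t)=0$, and $\|h_S\|^2\le C|S|$ by (12).

Let $A_{U,t}$ be the set of paths $x$ such that $x(t)\in[U/2,2U]$ and

$$|x_t(t')|\le\tfrac{c_1}4U\max(|t'-t|,D)^{2H}\ \ (t'\in T),\qquad|\langle h_i,x\rangle|\le1\ \ (i\le r). \tag{24}$$

Under $\mu$, the event (24) is independent of $x(t)$. We show that its probability is at least $e^{-Ck}$.

The first condition in (24) holds if, for each $j\ge0$, the oscillation of $x_t$ on $T\cap\{|t'-t|\le2^{j+1}D\}$ is at most $\frac{c_1}4U(2^jD)^{2H}$. By (7), the $j$-th of these events has probability at least $\exp(-Cr2^{-jd})$. Each of the other $r$ conditions has probability at least $c$. Royen's theorem gives the assertion.

For $x\in A_{U,t}$, (3) and (24) imply

$$x(t')\le x(t)+\tfrac\beta4-\tfrac{c_1}4U|t'-t|^{2H}\ \text{ on }T,\qquad x\ge x(t)-(2C_1+\tfrac14)\beta\ \text{ on }J. \tag{25}$$

Define a signed measure on $C(T)$ by

$$\nu(E)=\sum_{U,t}\ \sum_S(-1)^{|S|}\,\mathbf P(G\in A_{U,t},\ G+h_S\in E). \tag{26}$$

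By the Cameron–Martin formula and (24), each term has a $\mu$-density bounded in absolute value by $e^{Ck}$. This density vanishes outside $A_{U,t}+h_S$.

If $y\in A_{U,t}+h_S$, then (25) shows that $U/2\le\max y\le CU$ and that every maximum point of $y$ is within $C\ell$ of $t$. So a given $y$ is compatible with a bounded number of pairs $(U,t)$, and with at most $2^r$ sets $S$ for each pair. Thus (26) converges in total variation, and $|d\nu/d\mu|\le Z$ for some $Z=e^{Ck}$.

Suppose that $E$ depends on the path at no more than $k$ points. Since $r>k$, for each pair $(U,t)$ some $h_i$ vanishes at all these points. The terms $S$ and $S\cup\{i\}$ then cancel, so $\nu(E)=0$.

Therefore $\mu\mp\nu/(2Z)$ are the laws of two fields $\theta^\pm\in\mathcal W_k$, with densities between $1/2$ and $3/2$.

**9. Their tails.** Let $E_u=\{\max x\le u\}$. The functions $h_i$ are nonnegative and have disjoint supports, so

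$$\sum_S(-1)^{|S|}1\{x+h_S\in E_u\}=1\{x\in E_u\}\prod_{i=1}^r1\{x+h_i\notin E_u\}. \tag{27}$$

Hence every pair $(U,t)$ makes a nonnegative contribution to $\nu(E_u)$.

Given $u\ge1$, choose $U$ with $U\le u<2U$. Suppose that $x$ satisfies (24) and that $x(t)\in[u-\beta/2,\,u-\beta/4]$. Then $x\in A_{U,t}$, and by (25) the expression (27) equals one. The probability of this interval for $x(t)$ is at least $c\beta e^{-u^2/2}\ge cN^{-2}\bar\Phi(u)$. Summing over $t$ and using (11), we get

$$\nu(E_u)\ge c\,U^{d/H}N^{-2}e^{-Ck}\bar\Phi(u)\ge e^{-C'k}Q_G(u).$$

Since $Q_{\theta^\pm}(u)=Q_G(u)\pm\nu(E_u)/(2Z)$, this proves (9). The theorem is proved. $\square$

**Remark 1.** Suppose in addition that $1-\rho(t)\sim\|t\|_2^{2H}$ as $t\to0$. Pickands' theorem and its extension to fields [3], [4] state that $Q_G(u)\sim\mathcal H\,u^{d/H}\bar\Phi(u)$, where $\mathcal H\in(0,\infty)$ is the Pickands constant. By A, for $\theta\in\mathcal W_k$, $k\ge2$, all limit points of $Q_\theta(u)/(u^{d/H}\bar\Phi(u))$ as $u\to\infty$ lie within $C\mathcal He^{-ck}$ of $\mathcal H$. By B, no finite $k$ forces the value $\mathcal H$, even among laws equivalent to $\mu$. The order of distributions needed to fix this constant within a small relative error $\varepsilon$ is thus comparable to $\log(1/\varepsilon)$.

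**Remark 2.** Assertion B needs non-smoothness. Let $d=1$, and replace (1) by $\int\lambda^2f(\lambda)\,d\lambda<\infty$. For $\theta\in\mathcal W_2$,

$$Q_\theta(u)\le\bar\Phi(u)+\lim_{n\to\infty}n\,\mathbf P(G(0)\le u<G(1/n)).$$

The limit is the mean number of upcrossings of $G$, so the right side is asymptotic to $Q_G(u)$ as $u\to\infty$ [4], [6]. Hence $\theta^+$ cannot exist in that case, even for $k=2$.

**Remark 3.** In A, the field $\theta$ need not be stationary, and its law need not be absolutely continuous with respect to $\mu$. The fields constructed in B are not claimed to be stationary. We do not determine the best constant in the exponent.
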